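# Efficient Semiparametric Inference for Bivariate Densities, Uniformly over the Truncation Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Schafer (2006) fitted the model $\log h(x,y)=f(x)+g(y)+\theta xy$ to truncated data by local likelihood. He proved asymptotic normality at a fixed bandwidth, around a target that depends on the bandwidth. We let the bandwidth shrink, center at $\theta$ itself, and obtain bounds that are uniform over all known Borel regions in the unit square with area bounded below. We assume that $f$ and $g$ lie in a Hölder ball of order $s$, and we confine the fitted parameters to a known bounded set. The density estimate then attains the univariate minimax rate on the region. After a one-step correction, the estimates of $\theta$ and of means of bounded functions are efficient when $s>1/2$, with a polynomial error bound. For $s>3/2$ the normal approximation also allows a misspecified model. The proof rests on a new inequality: under any bounded density, projection onto additive functions maps $L_\infty$ into $L_3$, and the exponent 3 is best possible. At the rate-optimal bandwidth, the uncorrected estimator is efficient on regular regions but is not uniformly root-$n$ consistent.

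**Keywords:** Truncated data; local likelihood; efficient score; additive projection; uniform inference; Berry–Esseen bound.

## 1 Introduction

How regular must a truncation region be before a confidence interval computed from the truncated sample can be trusted? Flux limits, for example, confine the redshifts and magnitudes in a quasar survey to a curved region $\mathcal A$ that the analyst knows but does not choose. We show that, in a standard semiparametric model, a lower bound on the area of $\mathcal A$ is enough.

Lynden-Bell (1971), Woodroofe (1985) and Efron and Petrosian (1999) developed nonparametric maximum likelihood for variables that are independent before truncation. Schafer (2006) added the dependence term $\theta xy$ and estimated $f$ and $g$ by the local likelihood of Loader (1996) and Hjort and Jones (1996). His main result, Theorem 3, is a central limit theorem with the grid and bandwidth held fixed. It is centered at the maximizer of the expected criterion, so it does not account for smoothing bias or address efficiency.

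The closest theory with shrinking bandwidth that we know is that of Lee, Mammen, Nielsen and Park (2015). They prove pointwise normality for the factors of a multiplicative density, without a dependence parameter. Their region must contain a staircase of horizontal segments, its cross-sections must vary in a piecewise Hölder manner, and short cross-sections are trimmed away. Emura, Wang and Hung (2011) treat copula models under one-sided truncation. Without truncation, the present model is an association model in the sense of Osius (2009), and Sei and Yano (2022) prove consistency of a conditional likelihood estimator for it.

Geometric conditions usually serve to make the backfitting equations stably invertible. On a general region they are not: cross-sections can be arbitrarily short, and there can be infinitely many weakly linked pieces. The efficient score for $\theta$ can then be very large on small sets. Our main observation is that its third moment nevertheless has a bound that does not involve the shape of the region.

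Under the smoothness and boundedness assumptions of Section 2.1, this leads to a finite-sample replacement for Schafer's theorem, our Theorem 3. It concerns a corrected version of his estimator. It is centered at the true parameter, has the efficient variance under the model, and holds at the bandwidth that is rate-optimal for the density. Its constants are the same for all regions. We know of no earlier result with this uniformity.

Section 2 gives the model, the rate of convergence and the projection inequality. Section 3 contains the main theorem and a rule for choosing the bandwidth. Section 4 examines particular regions, and shows that the correction is needed and that the third moment is the last one available. Section 5 lists the limitations.

## 2 The Model

### 2.1 Assumptions

Write $t(x,y)=xy$. Fix $s>0$, $L\ge1$, $B\ge3L$ and an integer $p\ge\lceil s\rceil-1$. Let $\mathcal H$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

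**Assumption A.** The set $\mathcal A\subset[0,1]^2$ is a known Borel set, and
$$h=1_{\mathcal A}\exp\{f(x)+g(y)+\theta t\},\qquad f,g\in\mathcal H,\quad|\theta|\le L,$$
is a probability density. The observations $Z_j=(X_j,Y_j)$, $j\le n$, are independent with law $P$ and density $h^*$, where $e^{-L}h\le h^*\le e^Lh$. The densities $h^*$ and $h$ have the same marginals and give $t$ the same mean.

The model is correct when $h^*=h$. Otherwise $h$ is the Kullback–Leibler projection of $h^*$ on the model. Normalization forces the area $|\mathcal A|$ to be at least $e^{-3L}$, and nothing else is required of $\mathcal A$. Positive constants $c,C$ depend only on $s,p,L,B$, and on the constants implicit in $\asymp$ wherever that symbol is used.

Let $P_h$ be the law with density $h$, and $\mathbb P_n$ the empirical law. Write $\|\cdot\|_q$ for the norm of $L_q(P_h)$, with $\|\cdot\|=\|\cdot\|_2$. Let $\mathcal S$ be the closure in $L_2(P_h)$ of the functions $a(x)+b(y)$ with $a,b$ bounded, and let $\Pi$ be the projection on $\mathcal S$. Put $\tilde\tau=\tau-\Pi\tau$. Then $\tilde t$ is the efficient score and $I=\|\tilde t\|^2$ is the information for $\theta$. Assumption A gives
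$$Pv=P_hv\qquad\text{for all }v\in\mathcal S+\mathbb Rt.\tag{1}$$

Call a square-integrable function $\gamma$ *balanced* if it vanishes off $\mathcal A$ and its integrals along almost all horizontal and vertical lines are zero. For $\gamma$ vanishing off $\mathcal A$, this means that $\gamma/h\perp\mathcal S$.

**Lemma 1.** *Under Assumption A there is a balanced $\gamma_0$ with $|\gamma_0|\le1$ and $\int\gamma_0t\ge c$. Moreover $c\le I\le1$.*

*Proof.* Let $\mathcal R$ be the set of $(x,x',y,y')$ such that $\{x,x'\}\times\{y,y'\}\subset\mathcal A$. Two applications of the Cauchy–Schwarz inequality give $|\mathcal R|\ge|\mathcal A|^4$. Set
$$\gamma_0(x,y)=\iint1_{\mathcal R}\,(x-x')(y-y')\,dx'dy'.$$
By antisymmetry, $\gamma_0$ is balanced and $\int\gamma_0t=\frac14\int_{\mathcal R}(x-x')^2(y-y')^2$. On at least half of $\mathcal R$, both $|x-x'|$ and $|y-y'|$ are at least $|\mathcal A|^4/8$. Hence $c\le\int\gamma_0t=P_h(\tilde t\gamma_0/h)\le C\sqrt I$. Finally $I\le\|t\|^2\le1$. □

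### 2.2 The Local Likelihood Estimator

Let $w_1,\dots,w_m\ge0$ be weights that sum to one on $[0,1]$. Each $w_i$ vanishes off an interval $U_i\subset[0,1]$ of length at most $2\lambda$, which contains a grid point $u_i$. Schafer's normalized kernels are of this form.

The parameter $\beta$ consists of a scalar $\vartheta$ and polynomials $a_i,b_k$ of degree at most $p$. Put $\bar a=\sum w_ia_i$ and $\bar b=\sum w_kb_k$. Apart from a term that fixes an additive constant, Schafer's criterion is
$$\mathcal L_n(\beta)=\mathbb P_n(\bar a+\bar b+\vartheta t)-\int_{\mathcal A}e^{\vartheta t}\Big(\sum_iw_i(x)e^{a_i(x)}\Big)\Big(\sum_kw_k(y)e^{b_k(y)}\Big)dx\,dy.$$
Let $\hat\beta$ be a measurable maximizer over the compact convex set $\mathcal B$ on which $|\vartheta|\le B$ and $|a_i|,|b_i|\le B$ on $U_i$. Write $\hat\theta$ for its scalar component, and define
$$\hat f=\log\sum w_ie^{\hat a_i},\qquad\hat g=\log\sum w_ke^{\hat b_k},\qquad\hat h=1_{\mathcal A}e^{\hat f+\hat g+\hat\theta t}.$$
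Put $\delta=\log(\hat h/h)$ on $\mathcal A$, so that $|\delta|\le C$, and let
$$\rho^2=\lambda^{2s}+m/n.$$
The *rate-optimal design* has $\lambda\asymp n^{-1/(2s+1)}$ and $m\asymp1/\lambda$, which gives $\rho\asymp n^{-s/(2s+1)}$.

**Remark 1.** Some constraint is needed on general regions. If a window meets $\mathcal A$ in positive area but contains no observation, the unconstrained criterion has no maximum. Section 4.1 gives conditions under which the constraint has no effect.

**Theorem 1.** *(a) Under Assumption A, $E\|\delta\|^2\le C\rho^2$. The same bound holds for $E\int(\hat h-h)^2$ and $E(\hat\theta-\theta)^2$.*

*(b) For every Borel $\mathcal A$ with $|\mathcal A|\ge e^{-L/2}$, every estimator of $h$ has worst-case integrated mean squared error at least $cn^{-2s/(2s+1)}$ over the correctly specified models in Assumption A.*

*Proof.* (a) We adapt the usual argument for log-linear sieves (Barron and Sheu, 1991; Stone, 1994) by attaching two labels to each point. Let $Q$ be the law of $(x,y,i,k)$ with density $w_i(x)w_k(y)h(x,y)$. For a function $v$ of these variables, write $\bar v=\sum_{i,k}w_iw_kv$. Put
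$$\phi_\beta=a_i(x)+b_k(y)+\vartheta t,\qquad\Delta_\beta=\phi_\beta-\log h.$$
By (1),
$$\mathcal L_n(\beta)=\text{const}+(\mathbb P_n-P)\bar\phi_\beta-Q(e^{\Delta_\beta}-1-\Delta_\beta).\tag{2}$$
On $\mathcal B$ the function $\Delta_\beta$ is bounded, so $Q(e^{\Delta_\beta}-1-\Delta_\beta)$ lies between $cQ\Delta_\beta^2$ and $CQ\Delta_\beta^2$.

Let $\beta^\circ$ consist of $\theta$ and the Taylor polynomials of $f$ and $g$ of degree $\lceil s\rceil-1$ at the grid points. These polynomials are bounded by $eL<B$, and $|\Delta_{\beta^\circ}|\le C\lambda^s$.

Choose an $L_2(Q)$-orthonormal basis $(e_l)$ of the linear space of all $\phi_\beta$, and put $\chi^2=\sum_l\{(\mathbb P_n-P)\bar e_l\}^2$. The dimension is at most $2m(p+1)+1$, and $P\bar e_l^2\le e^L$ by Jensen's inequality. Thus $E\chi^2\le Cm/n$.

Write $\hat\Delta=\Delta_{\hat\beta}$. The inequality $\mathcal L_n(\hat\beta)\ge\mathcal L_n(\beta^\circ)$ gives, almost surely,
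$$cQ\hat\Delta^2\le C\lambda^{2s}+\chi\{Q(\hat\Delta-\Delta_{\beta^\circ})^2\}^{1/2},\qquad\text{so}\qquad E\,Q\hat\Delta^2\le C\rho^2.\tag{3}$$
Since $e^\delta=\sum w_iw_ke^{\hat\Delta}$, we have $\|\delta\|^2\le CQ\hat\Delta^2$. Also $|\hat h-h|\le C|\delta|$ and $I(\hat\theta-\theta)^2\le\|\delta\|^2$.

(b) Put $\alpha=e^{-L/2}$ and $b=n^{-1/(2s+1)}$, and let $P_0$ be uniform on $\mathcal A$. Its first marginal has density at most $1/\alpha$. Fix a smooth nonzero $\varphi$ supported in $(0,\alpha/6)$. Set $\varphi_j(x)=\varphi(x/b-j-z)$ and $q_j=P_0\varphi_j^2\le Cb$. Averaging over $z\in[0,1]$ shows that some $z$ gives $\sum q_j\ge\int\varphi^2$. The supports of the $\varphi_j$ have total $P_0$-probability at most $1/2$.

For $\omega_j\in\{0,1\}$, let $h_\omega\propto1_{\mathcal A}\exp(\kappa b^s\sum\omega_j\varphi_j)$. For small $\kappa$ these densities satisfy Assumption A. Changing one $\omega_j$ costs Kullback–Leibler divergence at most $C\kappa^2/n$. A variable $V$ that vanishes with probability at least $1/2$ has variance at least $EV^2/2$. Therefore
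$$\int(h_\omega-h_{\omega'})^2\ge c\operatorname{Var}_{P_0}\log(h_\omega/h_{\omega'})\ge c\kappa^2b^{2s}\sum_jq_j1\{\omega_j\ne\omega_j'\}.$$
Assouad's coordinatewise testing argument (Tsybakov, 2009, Section 2.7.2) gives the lower bound $cb^{2s}\sum q_j\ge cb^{2s}$. □

### 2.3 Projection onto Additive Functions

The next result needs no lower bound on the density and no condition on its support.

**Theorem 2.** *Let $G$ be a law on $[0,1]^2$ with density at most $H$. Define $\mathcal S$ and $\Pi$ in $L_2(G)$, and let $\tau$ be measurable with $|\tau|\le1$.*

*(a) $G|\Pi\tau|^3\le32H$.*

*(b) For every $M\ge2$ there is $\psi\perp\mathcal S$ with $|\psi|\le M$ and $G(\psi-\tilde\tau)^2\le64H/M$.*

*Proof.* Let $\mathcal S_N$ consist of the additive functions whose components are constant on dyadic intervals of length $2^{-N}$. The projections $\Pi_N$ on these spaces converge strongly to $\Pi$.

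Fix $M\in[2,\infty]$, and let $[z]_M$ denote $z$ clipped to $[-M,M]$. Let $v=a(x)-b(y)$ minimize the Huber (1964) criterion $G\int_0^{\tau-v}[z]_M\,dz$ over $\mathcal S_N$. A minimizer exists because the criterion is coercive on this finite-dimensional space, modulo null functions. The first-order condition says that
$$\psi_N=[\tau-v]_M\perp\mathcal S_N.$$

For a level $r\in\mathbb R$, let $E_r=\{\min(a(x),b(y))\le r<\max(a(x),b(y))\}$. The function
$$1\{a(x)>r\}-1\{b(y)>r\}=\operatorname{sgn}(v)1_{E_r}$$
belongs to $\mathcal S_N$, so $G\{\psi_N\operatorname{sgn}(v)1_{E_r}\}=0$. Put $W=\min(|v|,M)$. Then
$$-\psi_N\operatorname{sgn}(v)\ge\min(|v|-1,M)\ge\tfrac12W-1\{|v|<2\}.$$
On $E_r\cap\{|v|<2\}$, both $a(x)$ and $b(y)$ are within distance 2 of $r$. Consequently
$$F(r):=G(W1_{E_r})\le2G(E_r\cap\{|v|<2\})\le2H\nu_1(r)\nu_2(r),$$
where $\nu_1(r)=|\{x:|a(x)-r|<2\}|$ and $\nu_2(r)=|\{y:|b(y)-r|<2\}|$. By Fubini's theorem, $\int\nu_1=\int\nu_2=4$ and $\int1_{E_r}dr=|v|$. Applying the Cauchy–Schwarz inequality twice,
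$$G(v^2W)=\iint G(W1_{E_r}1_{E_{r'}})\,dr\,dr'\le\Big(\int\sqrt F\Big)^2\le2H\int\nu_1\int\nu_2=32H.\tag{4}$$
When $M=\infty$ we have $v=\Pi_N\tau$, and (a) follows from Fatou's lemma.

For (b), put $d_N=\tau-v-\psi_N$. Then $|d_N|\le|v|1\{|v|>M-1\}$, and $W\ge M/2$ wherever $|v|>M-1$. Thus (4) gives $Gd_N^2\le64H/M$. Since $\Pi_N\psi_N=0$,
$$\psi_N=(\tau-\Pi_N\tau)-(d_N-\Pi_Nd_N).$$
Hence $\psi_N$ is within $(64H/M)^{1/2}$ of $\tau-\Pi_N\tau$ in $L_2(G)$. Any weak limit point of $(\psi_N)$ has the required properties. □

**Remark 2.** Balancing flow across level sets of a potential is a familiar device for electrical networks; see Kelner and Maymounkov (2011) and Florescu, Kyng, Probst Gutenberg and Sachdeva (2024). Their bounds depend on the expansion of the graph. Here the product bound $\nu_1\nu_2$ and the use of two levels at once take the place of expansion.

## 3 Inference and Bandwidth Selection

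### 3.1 The Correction

Fix a cap $M\in[1,\infty]$, and let $\Gamma_M$ be the set of balanced functions with $|\gamma|\le M$. For measurable $\tau$ with $|\tau|\le1$, define
$$\hat\gamma_\tau=\arg\max_{\gamma\in\Gamma_M}\int_{\mathcal A}(2\gamma\tau-\gamma^2/\hat h),\qquad\hat\psi_\tau=\hat\gamma_\tau/\hat h,\qquad\hat J_\tau=\int\hat\gamma_\tau t.\tag{5}$$
This is a projection on a closed convex set, so the solution is unique; we use jointly measurable versions. For $M=\infty$, $\hat\psi_\tau$ is the residual from backfitting $a(x)+b(y)$ to $\tau$ with weight $\hat h$. Set
$$\hat\xi=\hat\psi_t/\hat J_t,\qquad\hat\zeta=\tau-\hat\psi_\tau+\hat J_\tau\hat\xi.$$

We use the split-sample one-step construction of Schick (1986). Divide the data into two halves, whose sizes differ by at most one. A subscript $(j)$ marks a quantity computed from the half that does not contain $Z_j$. The estimators of $\theta$ and $\mu=P_h\tau$, and the variance estimator for $\theta$, are
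$$\check\theta=\frac1n\sum_j\{\hat\theta_{(j)}+\hat\xi_{(j)}(Z_j)\},\qquad\check\mu=\frac1n\sum_j\hat\zeta_{(j)}(Z_j),\qquad\hat\sigma^2=\frac1n\sum_j\hat\xi_{(j)}(Z_j)^2.$$
Their population counterparts involve
$$J_\tau=P_h(\tilde\tau t),\qquad\xi=\tilde t/I,\qquad\zeta=\Pi\tau+J_\tau\xi,\qquad\sigma^2=P\xi^2.$$
By (1), $P\xi=0$ and $P\zeta=\mu$. By Lemma 1 and Theorem 2, $c\le\sigma\le C$ and $P|\xi|^3\le C$.

### 3.2 The Distribution of the Corrected Estimator

**Theorem 3.** *Let Assumption A hold and $n\ge4$. Consider either of two cases:*

*(i) $M=\infty$, and $\eta=\sqrt n\,\rho^{4/3}$;*

*(ii) $h^*=h$, $M<\infty$, and $\eta=M^{-1/2}+M\sqrt n\,\rho^2$.*

*Then, for every $\tau$ with $|\tau|\le1$,*
$$\sqrt n\,E|\check\theta-\theta-\mathbb P_n\xi|+\sqrt n\,E|\check\mu-\mathbb P_n\zeta|+E|\hat\sigma-\sigma|\le C\eta,\tag{6}$$
$$\sup_z\big|\Pr\{\sqrt n(\check\theta-\theta)\le z\hat\sigma\}-\Phi(z)\big|\le C\eta^{1/2},\tag{7}$$
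*where $\Phi$ is the standard normal distribution function and $C$ does not depend on $\mathcal A$. If $h^*=h$ and $\eta\to0$, then $\check\theta$ and $\check\mu$ are semiparametrically efficient, and $\sigma^2=1/I$.*

With the rate-optimal design, $\eta$ is as follows.

| Case | Smoothness | Cap $M$ | Order of $\eta$ |
|---|---|---|---|
| (i), misspecification allowed | $s>3/2$ | $\infty$ | $n^{-(2s-3)/(12s+6)}$ |
| (ii), correct model | $s>1/2$ | $n^{(2s-1)/(6s+3)}$ | $n^{-(2s-1)/(12s+6)}$ |

*Proof.* Condition on the half used for the fit, and write $d=\|\delta\|$. Define
$$(\varepsilon_1,\varepsilon_2)=(d^{1/3},\,d^{4/3})\ \text{ in case (i)},\qquad(\varepsilon_1,\varepsilon_2)=(M^{-1/2}+Md,\,Md^2)\ \text{ in case (ii)}.$$
Theorem 1 and the inequality $\sqrt n\rho\ge1$ give
$$(E\varepsilon_1^2)^{1/2}+\sqrt n\,E\varepsilon_2\le C\eta.\tag{8}$$

*Step 1: the denominators.* The maximum in (5) is nonnegative. Hence $\int\hat\gamma_\tau^2/\hat h\le2\int|\hat\gamma_\tau|$, which gives $\|\hat\gamma_\tau\|\le C$ and $|\hat J_\tau|\le C$. For $\tau=t$, a small fixed multiple of $\gamma_0$ from Lemma 1 shows that the maximum is at least $c$. The maximum is at most $2\hat J_t$, so $\hat J_t\ge c$.

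*Step 2: the estimated score.* Let $\gamma$ solve (5) with $h$ in place of $\hat h$, and abbreviate $\hat\gamma=\hat\gamma_\tau$. The two optimality conditions are
$$\int(\tau-\hat\gamma/\hat h)(\gamma-\hat\gamma)\le0,\qquad\int(\tau-\gamma/h)(\hat\gamma-\gamma)\le0.$$
Adding them gives
$$\int(\hat\gamma-\gamma)^2/\hat h\le\int\gamma\,(1/h-1/\hat h)(\hat\gamma-\gamma).$$
Therefore $\|\hat\gamma-\gamma\|\le C\|\gamma\delta\|$.

In case (i), $\gamma=h\tilde\tau$. Theorem 2(a), Hölder's inequality and the boundedness of $\delta$ give
$$\|\gamma\delta\|\le C\|\tilde\tau\|_3\|\delta\|_6\le Cd^{1/3}.$$
In case (ii), $\|\gamma\delta\|\le Md$, and $\gamma/h$ is the point of $\Gamma_M/h$ nearest to $\tilde\tau$. Apply Theorem 2(b) with $H=e^{3L}$ and cap $M/H$ to get $\|\gamma/h-\tilde\tau\|\le CM^{-1/2}$. If $M/H<2$, the same bound follows by comparison with the zero function.

In both cases,
$$\|\hat\gamma/h-\tilde\tau\|+\|\hat\psi_\tau-\tilde\tau\|\le C\varepsilon_1.$$
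It follows that $|\hat J_\tau-J_\tau|\le C\varepsilon_1$. Since $J_t=I$, Step 1 now yields
$$\|\hat\xi-\xi\|+\|\hat\zeta-\zeta\|\le C\varepsilon_1.\tag{9}$$

*Step 3: the bias.* The function $\delta-(\hat\theta-\theta)t$ is bounded and additive, and $\hat\gamma_\tau$ is balanced. Hence
$$P_h\hat\psi_\tau=\int\hat\gamma_\tau e^{-\delta}=-(\hat\theta-\theta)\hat J_\tau+R_\tau,\qquad|R_\tau|\le C\int|\hat\gamma_\tau|\delta^2.$$
In case (ii), $|R_\tau|\le CMd^2$. In case (i), apply Theorem 2(a) to the density $\hat h/\int\hat h$. This gives $\|\hat\gamma_\tau\|_3\le C$, so $|R_\tau|\le C\|\delta\|_3^2\le Cd^{4/3}$. Thus $|R_\tau|\le C\varepsilon_2$ in both cases, and
$$\hat\theta+P_h\hat\xi-\theta=R_t/\hat J_t,\qquad P_h\hat\zeta-\mu=\hat J_\tau R_t/\hat J_t-R_\tau\tag{10}$$
are at most $C\varepsilon_2$ in absolute value.

We may replace $P_h$ by $P$ in (10). In case (ii) the two laws coincide. In case (i), $\hat\xi$ and $\hat\zeta$ lie in $\mathcal S+\mathbb Rt$, because $\mathcal S$ is unchanged when $h$ is replaced by the comparable weight $\hat h$. Then (1) applies.

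*Step 4: the expansions.* Let $\mathbb P'$ be the empirical law of the other half. Then
$$\hat\theta+\mathbb P'\hat\xi-\theta-\mathbb P'\xi=(\mathbb P'-P)(\hat\xi-\xi)+(\hat\theta+P\hat\xi-\theta).$$
By (9) and (10), its conditional mean absolute value is at most $C(\varepsilon_1/\sqrt n+\varepsilon_2)$. The same argument bounds $\mathbb P'(\hat\zeta-\zeta)$. Averaging over the halves and using (8) bounds the first two terms of (6).

*Step 5: the variance estimate.* The triangle inequality in $L_2(\mathbb P_n)$, with (8) and (9), gives $E|\hat\sigma-(\mathbb P_n\xi^2)^{1/2}|\le C\eta$. For independent centered variables, von Bahr and Esseen (1965) proved that $E|\sum V_j|^{3/2}\le2\sum E|V_j|^{3/2}$. Since $P|\xi|^3\le C$, this gives $E|\mathbb P_n\xi^2-\sigma^2|\le Cn^{-1/3}$. In both cases $\eta\ge n^{-1/6}$, so (6) follows.

*Step 6: normality and efficiency.* We may assume that $\eta$ is small. Outside an event of probability $C\eta^{1/2}$, both $\sqrt n|\check\theta-\theta-\mathbb P_n\xi|$ and $|\hat\sigma-\sigma|$ are at most $\eta^{1/2}$. The Berry–Esseen bound for $\sqrt n\,\mathbb P_n\xi/\sigma$ is $Cn^{-1/2}$. Perturbing $z$ by $C\eta^{1/2}(1+|z|)$ changes $\Phi(z)$ by at most $C\eta^{1/2}$. This proves (7).

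Finally let $h^*=h$. In the model with arbitrary $s$-smooth $f,g$ and real $\theta$, the tangent space is the mean-zero part of $\mathcal S+\mathbb Rt$. Both $\xi$ and $\zeta-\mu$ belong to it. For a score $v=a+b+ut$, they satisfy $P(\xi v)=u$ and $P\{(\zeta-\mu)v\}=P(\tau v)$. They are therefore the efficient influence functions. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). □

**Remark 3.** The balancing in (5) is exact and removes every additive function, including those that the local polynomials cannot represent. For this reason no undersmoothing is needed, even when the efficient score is very rough.

### 3.3 Bandwidth Selection

Split each fitting sample into two parts of nearly equal size. On the first, compute $\hat h_k$ with $\lambda=2^{-k}$ and $m\asymp2^k$, for $1\le k\le\lceil\log_2n\rceil$. Select the $\hat k$ that maximizes $\mathbb P''\log\hat h_k-\int\hat h_k$, where $\mathbb P''$ is the empirical law of the second part. This rule does not use $s$.

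**Corollary 1.** *Under Assumption A, for every $s\le p+1$, the selected fit satisfies Theorems 1(a) and 3 with $\rho=n^{-s/(2s+1)}$. In particular $\eta\to0$ if $s>3/2$ and $M=\infty$, or if $s>1/2$, $h^*=h$ and $M=\log n$.*

*Proof.* Put $\delta_k=\log(\hat h_k/h)$. By (1), the selection criterion equals a term free of $k$ plus
$$(\mathbb P''-P)\delta_k-P_h(e^{\delta_k}-1-\delta_k).$$
Given the first part, the $\delta_k$ span a space of dimension at most $\lceil\log_2n\rceil$. The argument for (3) therefore gives
$$E\|\delta_{\hat k}\|^2\le C\min_kE\|\delta_k\|^2+C(\log n)/n\le Cn^{-2s/(2s+1)}.$$
The proof of Theorem 3 uses only this bound and the form and boundedness of the fit. □

## 4 Results for Particular Regions

### 4.1 The Uncorrected Estimator

Call $\mathcal A$ *stable* with constant $K$ if, for all $a,b\in L_2[0,1]$,
$$\min_{z\in\mathbb R}\int_0^1\{(a-z)^2+(b+z)^2\}\le K\int_{\mathcal A}\{a(x)+b(y)\}^2\,dx\,dy.$$
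In this subsection we also assume that, for all $i$ and all polynomials $q$ of degree at most $p$,
$$\int w_iq^2\ge K^{-1}\lambda\sup_{U_i}q^2.\tag{11}$$
For suitable $K$, normalized tricube kernels satisfy (11) on an equally spaced grid from 0 to 1 with spacing between $c\lambda$ and $\lambda$. Constants may now depend on $K$, and the regions and densities may vary with $n$.

**Theorem 4.** *Let Assumption A and (11) hold, with $s>1/2$ and the rate-optimal design.*

*(a) If $\mathcal A$ is stable with constant $K$, then with probability tending to one Schafer's unconstrained estimator exists and gives the same $\hat\theta$ and $\hat f+\hat g$ as $\hat\beta$. The integrated squared error of $e^{\hat f+\hat g+\hat\theta t}$ over the whole square is $O_P(n^{-2s/(2s+1)})$.*

*(b) Suppose in addition that the vertical sections satisfy $|\mathcal A(x,\cdot)\triangle\mathcal A(x',\cdot)|\le K|x-x'|$, and that the horizontal sections satisfy the same condition. Then $\hat\theta-\theta=\mathbb P_n\xi+o_P(n^{-1/2})$.*

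*(c) There are finite unions of rectangles $\mathcal A_n$, stable with constant 19, and correctly specified densities satisfying Assumption A, for which*
$$\Pr\{|\hat\theta-\theta|\ge cn^{-s/(2s+1)}\}\to1.$$

*Proof.* (a) Testing stability with an indicator function and the zero function shows that almost every section has length at least $1/(2K)$. The marginals of $h$ are thus bounded below. For $v=a_i(x)+b_k(y)$,
$$Qv^2=\|\bar a+\bar b\|^2+P_h\sum_iw_i(a_i-\bar a)^2+P_h\sum_kw_k(b_k-\bar b)^2.$$
By stability, some $z$ therefore satisfies
$$\sum_i\int w_i\{(a_i-z)^2+(b_i+z)^2\}\le CQv^2.\tag{12}$$

Apply this to $v=\phi_{\hat\beta}-\phi_{\beta^\circ}-(\hat\theta-\theta)t$, for which $Qv^2=O_P(\rho^2)$. Shifting the $\hat a_i$ by $-z$ and the $\hat b_k$ by $z$ leaves the criterion unchanged. By (11), the shifted polynomials are uniformly within $O_P(\rho/\sqrt\lambda)=o_P(1)$ of those of $\beta^\circ$.

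With probability tending to one, the shifted maximizer is thus interior to $\mathcal B$, and by concavity it is a global maximizer. Strict concavity in $\phi_\beta$, Lemma 1 and (12) show that it is unique up to such shifts. Inequality (12) also gives the error bound on the square.

*An expansion for (b) and (c).* Let $\psi=t-a^*(x)-b^*(y)$, where $a^*,b^*$ are bounded and Lipschitz, uniformly in $n$. The function $v=t-a^*(u_i)-b^*(u_k)$ is of the form $\phi_\beta$, and $|v-\psi|\le C\lambda$. On the event in (a), the score equation in this direction is
$$(\mathbb P_n-P)\bar v=Q\{v(e^{\hat\Delta}-1)\}.$$
Let $D=\sum w_iw_k\hat\Delta$. Expanding the exponential and using (3),
$$P_h(\psi D)=(\mathbb P_n-P)\psi+O_P(\lambda n^{-1/2}+\lambda\rho+\rho^2)=(\mathbb P_n-P)\psi+o_P(n^{-1/2}).\tag{13}$$

(b) Stability gives $\Pi t=a^*+b^*$, with components bounded in $L_2[0,1]$. The normal equation is
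$$a^*(x)=\int_{\mathcal A(x,\cdot)}(t-b^*)e^{g+\theta t}dy\Big/\int_{\mathcal A(x,\cdot)}e^{g+\theta t}dy,$$
and there is a symmetric one for $b^*$. The denominators are bounded below, so both components are bounded. The condition on the sections then makes them Lipschitz. Take $\psi=\tilde t$ in (13), whose left side becomes $I(\hat\theta-\theta)$.

(c) The theorem of Hobby and Rice (1965) provides, for any $N$ integrable functions on $[0,1]$, a $\pm1$-valued function $\omega$ that is orthogonal to all of them and has at most $N$ sign changes. Apply it to the constant 1 and the functions $(x-\frac12)w_i(x)x^l$, $0\le l\le p$. Here $N\asymp1/\lambda$. Define
$$\mathcal A_n=\{\omega(x)=1,\ y\ge\tfrac13\}\cup\{\omega(x)=-1,\ y\le\tfrac23\}.$$

To check stability, let $V=\int_{\mathcal A_n}(a+b)^2$, and let $z$ be the mean of $-b$ on $[\frac13,\frac23]$. Jensen's inequality gives $\int(a-z)^2\le3V$. Every horizontal section has length at least $\frac12$, so $\int(b+z)^2\le16V$.

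Cut $[0,1]$ at $\frac12$ and at the sign changes of $\omega$. Discard the pieces shorter than $\epsilon=1/(2N+4)$, and subdivide the others into intervals $T$ with $\epsilon\le|T|<2\epsilon$. These intervals cover at least half of $[0,1]$. Fix a smooth nonzero $\varphi\ge0$ supported in $(0,1)$, and put
$$f_0(x)=\kappa\sum_T\pm|T|^s\varphi\{(x-\inf T)/|T|\},$$
where each sign is that of $\omega(x)(x-\frac12)$ on $T$. Take $g=0$, $\theta=0$, and $f=f_0$ plus a normalizing constant. Assumption A holds for small $\kappa$.

Let $P_0$ be uniform on $\mathcal A_n$, and let $\psi=(x-\frac12)(y-\frac12)$. Under $P_0$, $X$ is uniform and $E(Y-\frac12\mid X)=\omega(X)/6$. The orthogonality conditions give $P_0(\psi\bar a)=0$ for all local polynomials. They also give $\int\omega(x)(x-\frac12)dx=0$, and hence $P_0(\psi b)=0$ for every bounded $b(y)$. Therefore
$$P_0(\psi D)=\hat\theta P_0(\psi t)-P_0(\psi f_0),\qquad P_0(\psi f_0)=\tfrac16\int|x-\tfrac12|\,|f_0|\,dx\ge c\lambda^s.$$
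Since $dP_h/dP_0=1+O(\lambda^s)$, (13) shows that $P_0(\psi D)=O_P(n^{-1/2})$. As $|P_0(\psi t)|\le1$ and $\sqrt n\lambda^s\to\infty$, the claim follows. □

Parts (a) and (b) extend Schafer's limit theorem for $\theta$ to a shrinking bandwidth without changing his estimator. By part (c), at this bandwidth that estimator cannot satisfy the uniform conclusion of Theorem 3.

### 4.2 The Exponent Three

The following construction is a weighted version of a standard electrical example, in which a long path is closed by one weak edge.

**Proposition 1.** *For every $q>3$, $\|\tilde t\|_q$ is unbounded as $h$ ranges over the uniform densities on regions of area at least $1/4$. Hence no bound depending only on $H$ holds in Theorem 2(a) with a larger exponent.*

*Proof.* Take an even $N\ge4$, and put $\ell=1/(4N)$. Let $T_1,\dots,T_N$ be intervals of length $\ell$ with midpoints $x_j$. The odd-numbered ones tile $[0,\frac18]$, and the even-numbered ones tile $[\frac38,\frac12]$. Let $\mathcal A$ be the union of $[\frac12,1]^2$, the cells $T_j\times T_j$, the cells $T_{j+1}\times T_j$ for $j<N$, and
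$$W=\{(x,y)\in T_1\times T_N:(x-y)\bmod\ell<\ell/N\}.$$
Define $\gamma$ to be $0$, $1$, $-1$ and $-N$ on these four kinds of set, respectively. It is balanced. With $x_{N+1}=x_1$,
$$\int\gamma t\ge\ell^2\Big\{\tfrac12\sum_j(x_j-x_{j+1})^2-\ell\Big\}\ge\ell^2N/64.$$

Because $h$ is constant, $\tilde t$ is balanced too. Each strip over a $T_j$ meets exactly two of the pieces. So, for some $u$, the integral of $\tilde t$ is $u$ on each diagonal cell, and $-u$ on each other cell and on $W$. Thus
$$(3N-1)u=\int\gamma\tilde t=\int\gamma t,$$
and $u\ge\ell^2/192$. Since $|W|=\ell^2/N$, Jensen's inequality gives $\|\tilde t\|_q^q\ge(\ell^2/N)(N/192)^q$. This is a positive multiple of $N^{q-3}$. □

## 5 Discussion

Under Assumption A, the shape of the region affects the information $I$, but not the constants in the risk bound or in the normal approximation for the corrected estimator. The individual components $f$ and $g$ may be poorly determined, or not identified at all. The proof needs only their sum on $\mathcal A$, together with the moment bound of Theorem 2.

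The results have limits. The uniform theory requires a known bound $B$, a density bounded above and below on $\mathcal A$, and exact solution of the convex problems that define the estimators. Under misspecification, smoothness is assumed of the projection $h$. Theorem 3 covers $\theta$ and means of bounded functions, such as probabilities of sets, but not the density at a single point. Estimation outside $\mathcal A$ is treated only for stable regions. Finally, the density rate and the exponent 3 are sharp, but we do not claim this for the smoothness thresholds $1/2$ and $3/2$ or for the rates in (6) and (7).
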